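# FSyL-EA Revisited: A Second-Moment Proof of the Regret Bound for Online Edge Association Under Fixed Deployment

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main guarantee of the CODEA framework of Fu et al. is that its edge association algorithm, FSyL-EA, has regret $O(T^{(2\theta+D)/(3\theta+D)}\log T)$. The guarantee concerns a fixed deployment and bounded benefits whose means are $\theta$-Hölder functions of a $D$-dimensional context alone. Bounds of this kind are usually proved with tail inequalities and union bounds. For contexts that do not react to the learner, this paper gives a proof that uses neither. Its only probabilistic step is a one-round calculation with a quadratic potential, and it needs only bounded means and variances. For contexts that do react, a short supplement based on Hoeffding's lemma gives the same bound for bounded benefits. The published explicit inequality follows, without its binomial term, under a mild condition on the normalization of the Hölder constant. An example shows that some such condition is necessary.**

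***Index Terms*—Edge association, contextual combinatorial bandits, forced exploration, regret analysis, second-moment method.**

## I. INTRODUCTION

Federated synergy learning (FSyL) lets a weak device hand part of a neural network to a nearby edge server during training. The time saved by this arrangement is unknown in advance, so the assignment of devices to servers has to be learned. In the CODEA framework of Fu et al. [1], this task falls to the algorithm FSyL-EA. It divides the context space into cells and keeps a sample mean for each device-server pair in each cell. It explores when a currently relevant mean has too few samples, and otherwise acts greedily.

The main theorem of [1], Theorem 3 there, bounds the regret of this rule under fixed deployment. The exploration rounds are easy to count. The greedy rounds raise two questions.

1) *How can exponentially many associations be controlled at once?* The established analyses of such rules bound the probability of choosing each suboptimal decision. This is avoidable, because the loss of a greedy decision is bounded directly by the errors of the individual estimates.

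2) *How can a sample mean be controlled when its sample size depends on the samples?* A pair that looks good is selected more often, so the usual variance formula does not apply. The standard remedy is a tail bound that is uniform over sample sizes. We instead add the exploration threshold to the denominator of the noise average. In a greedy round this changes the average by a factor of at most two, and the modified average has an elementary second-moment bound under every sampling rule.

All our results assume a fixed deployment and mean benefits that are Hölder functions of the context alone. The contributions are the following.

- We prove the regret bound for exogenous contexts from a single quadratic potential, assuming only bounded means and variances (Theorem 1). The complete proof is Appendix A, and it quotes nothing beyond the Cauchy–Schwarz inequality.
- We obtain the same bound for adaptively chosen contexts when the benefits are bounded (Theorem 2).
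- We recover the explicit inequality of [1], without its binomial term, under the normalization condition (6) on the Hölder constant (Corollary 1). We also show that the inequality can fail if no such condition is imposed.

## II. BACKGROUND AND MOTIVATION

### A. Regret Bound Preliminary

There are $M$ devices and $N$ servers. The service runs on $\mathbf B$ servers, each of which admits at most $\mathbf Z$ devices. The benefit scale is $C=C_{\max}$. For a horizon $T\ge1$, a context dimension $D\ge1$ and a Hölder exponent $\theta>0$, put

$$
k=\mathbf{ZB},\qquad P=M\mathbf B,\qquad \Gamma=kPC=\mathbf Z\mathbf B^2MC_{\max},
$$

$$
a=\frac{\theta}{3\theta+D},\qquad \gamma=1-a=\frac{2\theta+D}{3\theta+D},\qquad h=\big\lceil T^{1/(3\theta+D)}\big\rceil .
$$

Logarithms are natural. With $h$ cells per axis, threshold $K(t)=t^{2a}\log t$ and Hölder constant $\mathcal L$, Theorem 3 of [1] states that the expected regret satisfies

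$$
\begin{aligned}
\mathcal R(T)\le{}&\Gamma2^D\Big(T^\gamma\log T+T^{\frac2{3\theta+D}}\Big)+\Gamma N\,\frac{\pi^2}{3}\sum_{j=1}^{k}\binom Mj\\
&+\Gamma N\Big(3\mathcal L2^{\theta/2}+\frac{2(1+\mathcal L2^{\theta/2})}{\gamma}\Big)T^\gamma .
\end{aligned}\tag{1}
$$

The proof is in a supplement to [1], which we have not seen. The main text does not spell out the noise model or the Hölder condition. Section III states them in a form that includes the standard ones for this family of algorithms [3], [5].

### B. Cost of the Existing Arguments

The shape of (1) is that of the analysis developed in [2]–[6]. That analysis separates near-optimal from suboptimal decisions by a time-dependent gap. It compares each estimate with auxiliary best-case and worst-case samples and applies the Chernoff–Hoeffding inequality. It then sums over suboptimal decisions and tunes the auxiliary parameters.

A shorter route is the textbook clean-event method [7]. It still needs a tail inequality for adaptively collected samples, uniformity over sample sizes, and a separate charge for the failure event.

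**Observation 1:** Both routes show that large errors are rare. Since (1) concerns an expectation, it is enough to show that the error is small on average.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Association Benefit Model

As in [1, Sec. VII], the deployment is fixed, so there are $P$ device-server pairs. The *state* of round $t$ consists of:

- a set $\mathcal E^t$ of available pairs;
- a context $x_e^t\in[0,1]^D$ for each $e\in\mathcal E^t$;
- a nonempty family $\mathcal A^t$ of feasible associations, which are subsets of $\mathcal E^t$ of size at most $k$ that together cover $\mathcal E^t$.

The family $\mathcal A^t$ encodes all coverage and capacity constraints. A round without association has $\mathcal E^t=\emptyset$ and $\mathcal A^t=\{\emptyset\}$.

The learner sees the state, selects $\mathcal Z^t\in\mathcal A^t$, and observes a benefit $Y_e^t$ for each $e\in\mathcal Z^t$. Let $\mathcal H_t$ be the history up to and including the selection of $\mathcal Z^t$. Let $J$ be an interval of length $C$ that contains $0$, for example $[0,C]$.

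**Assumption 1 (Benefit Model).** There are functions $\Psi_e:[0,1]^D\to J$ such that, for $e\in\mathcal Z^t$,

$$
\mathbb E[Y_e^t\mid\mathcal H_t]=\Psi_e(x_e^t),\qquad \operatorname{Var}(Y_e^t\mid\mathcal H_t)\le C^2/4 .
$$

The variance bound is automatic if the benefits lie in $J$. Benefits observed in the same round may be dependent.

**Assumption 2 (Hölder Condition).** There is $H\ge0$ such that $|\Psi_e(x)-\Psi_e(y)|\le H\|x-y\|_\infty^\theta$ for all $e,x,y$.

The choice of norm affects only $H$. A Euclidean Hölder constant $\mathcal L$ gives $H=\mathcal LD^{\theta/2}$.

We call the states *exogenous* if they form an arbitrary sequence fixed in advance. Random states are included by conditioning, provided Assumption 1 holds given the whole sequence. This describes contexts such as location and hardware capability, which are the ones used in [1].

### B. The FSyL-EA Rule

Divide $[0,1]^D$ into $h^D$ cubic cells of side $1/h$. A *register* $i=(e,\Phi)$ consists of a pair and a cell. It receives the sample $Y_e^t$ whenever $e\in\mathcal Z^t$ and $x_e^t\in\Phi$. Its counter $c_i^t$ is the number of samples received before round $t$, and its estimate is their average.

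The *current register* of $e\in\mathcal E^t$ is the one whose cell contains $x_e^t$. The pair is *under-explored* if the counter of that register is below $K(t)$. We use only two properties of FSyL-EA.

- **Exploration:** If some available pair is under-explored, then $\mathcal Z^t$ contains at least one such pair.
- **Exploitation:** Otherwise, $\mathcal Z^t$ maximizes the sum of the current estimates over $\mathcal A^t$.

Counters are indexed by pairs here, as in Definition 2 and Algorithm 3 of [1]. If counters and mean functions are instead indexed by devices, the proofs apply with one register per device and cell, since a device is associated at most once per round.

### C. Problem Formulation

**Definition 1 (Regret).** The loss in round $t$ and the expected regret are

$$
r_t=\max_{\mathcal Z\in\mathcal A^t}\sum_{e\in\mathcal Z}\Psi_e(x_e^t)-\sum_{e\in\mathcal Z^t}\Psi_e(x_e^t),\qquad \mathcal R(T)=\sum_{t=1}^T\mathbb E\,r_t .
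$$

Both sums lie in the interval $kJ$, so $r_t\le kC$.

## IV. ANALYSIS OF FSyL-EA

### A. Overview of the Argument

The *noise* of a sample is $Y_e^s-\Psi_e(x_e^s)$. Let $S_i^t$ be the total noise received by register $i$ before round $t$. Apart from the variation of $\Psi_e$ within a cell, the error of an estimate is $S/c$. For a constant $\kappa>0$ and $\sigma=C/2$, consider the potential

$$
V=\frac{S^2}{(c+\kappa)^2}+\frac{\sigma^2}{c+\kappa}.\tag{2}
$$

When a sample arrives, the decrease of the second term pays for the variance added to the first. The expectation of $V$ therefore never grows, however the learner decides when to sample.

**Lemma 1 (Shifted Noise Average).** *Under Assumption 1, for every fixed register $i$, round $t$ and constant $\kappa>0$,*

$$
\mathbb E\,\frac{|S_i^t|}{c_i^t+\kappa}\le\frac{C}{2\sqrt\kappa}.\tag{3}
$$

### B. Theoretical Analysis

**Theorem 1 (Regret Under Exogenous States).** *Suppose that the deployment is fixed, Assumptions 1 and 2 hold, and the states are exogenous. Let $K\ge0$ be deterministic, with $t^{2a}\le K(t)\le K(T)$ for $3\le t\le T$. Then FSyL-EA satisfies*

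$$
\mathcal R(T)\le\Gamma h^D\lceil K(T)\rceil+\Big(\frac{2\Gamma}{\gamma}+2kH\Big)T^\gamma .\tag{4}
$$

Appendix A proves Lemma 1 and Theorem 1. The threshold $K(t)=t^{2a}\log t$ is admissible, and $h^DT^{2a}\le2^DT^\gamma$. Thus (4) has the leading order $\Gamma2^DT^\gamma\log T$ claimed in [1], for every $D$ and $\theta$. The smaller threshold $K(t)=t^{2a}$ is also admissible, and it removes the logarithm:

$$
\mathcal R(T)\le\big((2^{D+1}+3)\Gamma+2kH\big)T^\gamma .\tag{5}
$$

The main text of [1] does not say whether contexts may depend on earlier outcomes. The next theorem covers that reading as well.

**Theorem 2 (Regret Under Adaptive States).** *Suppose that the deployment is fixed, Assumptions 1 and 2 hold, the benefits lie in $J$, and $K(t)=t^{2a}\log t$. Then (4) holds even if each state depends on the preceding history.*

Only one estimate in the proof changes. It is supplied in Appendix B.

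### C. Recovery of the Published Constants

To compare (4) with (1), we must fix the norm and the units in which $\mathcal L$ is measured.

**Corollary 1 (Explicit Bound of FSyL-EA).** *In the setting of Theorem 1 or Theorem 2, let $K(t)=t^{2a}\log t$ and suppose that*

$$
2H\le5\cdot2^{\theta/2}\,M\mathbf BNC\,\mathcal L .\tag{6}
$$

*Then (1) holds, even with its binomial term deleted.*

The arithmetic is in Appendix C. Condition (6) holds in each of the following cases.

1) $\mathcal L$ is a sup-norm Hölder constant of the normalized means $\Psi_e/C$. Then $H=C\mathcal L$, and no restriction on the parameters is needed.

2) $\mathcal L$ is a Euclidean Hölder constant of the means $\Psi_e$, with $C\ge1$ and $D\le12(M\mathbf BN)^2$. For $\theta\le1$, we have $H=\mathcal LD^{\theta/2}$ and $(D/2)^{\theta/2}\le\sqrt6\,M\mathbf BN$. For $\theta>1$, the means are constant and we may take $H=0$. With the 200 devices and 30 servers of [1], this case allows every $D\le4\times10^8$.

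Some condition is necessary. Appendix C gives instances with a Euclidean constant $\mathcal L$ that violate (1), for any $C$ and $D$ with $\sqrt D\ge68C$. This concerns only the coefficient of $\mathcal L$ in (1). The bound (4) does not require (6).

## V. RELATED WORK

**Contextual Bandits With Control Functions:** Tekin and van der Schaar [2] analyzed uniform context partitions with a control function that forces exploration. Müller et al. [3] used the scheme for content caching. Chen et al. [4] extended it to volatile arms and submodular rewards, and Chen and Xu [5] applied it to edge resource rental. The closest predecessor of FSyL-EA is the client selection policy of Qu et al. [6]. Its contexts are two-dimensional, and the factor $2^{\theta/2}$ in (1) is what a Euclidean analysis gives in that case. Our count of exploration rounds is the standard one from these papers. The comparison of a greedy decision with an optimal one is textbook material [7].

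**Sample Means Under Adaptive Sampling:** Vakili et al. [8] studied deterministic exploration schedules for non-contextual bandits, including heavy-tailed rewards. Shin et al. [9] bounded the risk of adaptively collected sample means through deviation inequalities. Lin et al. [10] handled a random denominator by dividing its range into dyadic pieces. The potential (2) is a form of the classical weighted-square device behind the inequalities of Hájek and Rényi [11] and Chow [12], and we do not claim Lemma 1 as a new fact of probability. Appendix B uses the standard exponential supermartingale built from Hoeffding's lemma [13].

The contribution of this paper is the reduction of the greedy rounds to (2), with the exploration threshold as the shift. We know of no earlier analysis of this family of algorithms that proceeds in this way.

## VI. DISCUSSION

**Scope of the Argument:** The proofs do not depend on how an exploration round is filled, so they cover the matching and dynamic programming steps of [1] without examining them. They also use the fixed deployment only to count pairs. If the deployment varies as part of the state, (4) holds with $P=MN$ and $\Gamma=kMNC$, where regret is measured against the best association for the deployment in force.

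**Limitations:** Assumption 1 makes the mean benefit a function of the pair and its context, following the bandit formulation in [1, Sec. IV]. In the physical cost model of [1], the benefit also depends on server load. Load dependence that the estimates ignore rules out any sublinear bound.

For example, let two devices share a server of capacity two. Suppose each gains $1$ when served alone and $1/4$ when both are served. From round 2 on, each device is under-explored or has a positive estimate. FSyL-EA then serves both and loses $1/2$ per round.

## VII. CONCLUSION

For a fixed deployment with exogenous contexts and Hölder mean benefits, the regret bound of FSyL-EA follows from a count of exploration rounds and one quadratic potential. Bounded means and variances suffice. With bounded benefits, the same bound holds for adaptive contexts, and under (6) it implies the explicit inequality of [1].

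## APPENDIX A: PROOFS OF LEMMA 1 AND THEOREM 1

*Proof of Lemma 1.* Let $V_s$ be the potential (2) of register $i$ before round $s$. Write $S=S_i^s$ and $q=c_i^s+\kappa$. The history $\mathcal H_s$ determines whether $i$ receives a sample in round $s$. If it does not, then $V_{s+1}=V_s$. If it does, the new noise has conditional mean zero and conditional variance at most $\sigma^2$, so

$$
\mathbb E[V_{s+1}\mid\mathcal H_s]\le\frac{S^2+\sigma^2}{(q+1)^2}+\frac{\sigma^2}{q+1}\le\frac{S^2}{q^2}+\frac{\sigma^2}{q}=V_s .
$$

The second inequality uses $\frac1{(q+1)^2}\le\frac1q-\frac1{q+1}$. Hence $\mathbb EV_t\le V_1=\sigma^2/\kappa$, and Cauchy–Schwarz gives (3). ∎

*Proof of Theorem 1.* Rounds 1 and 2 together cost at most $2kC\le2\Gamma$. Consider the rounds $3\le t\le T$.

*Exploration.* Each exploration round increases one of the $Ph^D$ counters from a value below $K(T)$. This can happen at most $\lceil K(T)\rceil$ times per counter. Each round costs at most $kC$, so these rounds cost at most $\Gamma h^D\lceil K(T)\rceil$ in total.

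*Exploitation.* If round $t$ exploits, let $X_t$ be the largest value of $|S_i^t|/c_i^t$ over the current registers. Put $X_t=0$ if the round explores or no pair is available.

Within a cell, $\Psi_e$ varies by at most $Hh^{-\theta}\le HT^{-a}$. In an exploitation round, every current estimate is therefore within $HT^{-a}+X_t$ of $\Psi_e(x_e^t)$. The estimated value of every feasible association is then within $k(HT^{-a}+X_t)$ of its true value. Since $\mathcal Z^t$ maximizes the estimated value,

$$
r_t\le2k\,(HT^{-a}+X_t).\tag{7}
$$

Now fix $t$ and set $\kappa=K(t)$. If round $t$ exploits, each current counter is at least $\kappa$, so $1/c_i^t\le2/(c_i^t+\kappa)$. Because the states are exogenous, the current registers of round $t$ form a fixed set of size at most $P$. Lemma 1 gives

$$
\mathbb EX_t\le\sum_{i\text{ current}}\mathbb E\,\frac{2|S_i^t|}{c_i^t+\kappa}\le\frac{PC}{\sqrt\kappa}\le PC\,t^{-a}.\tag{8}
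$$

*Total.* Adding the contributions, we obtain

$$
\mathcal R(T)\le\Gamma h^D\lceil K(T)\rceil+2kHT^\gamma+2\Gamma\Big(1+\sum_{t=3}^Tt^{-a}\Big).
$$

The last bracket is at most $\int_0^Tx^{-a}\,dx=T^\gamma/\gamma$. ∎

## APPENDIX B: PROOF OF THEOREM 2

Exogeneity was used only in (8), so it suffices to prove $\mathbb EX_t\le PCt^{-a}$ for $t\ge3$. Rescale so that $C=1$, and put $\kappa=K(t)$ and $\lambda=4\sqrt P\,t^{-a}$.

Hoeffding's lemma [13] states that a mean-zero variable $\xi$ with values in an interval of length one satisfies $\mathbb Ee^{\pm\lambda\xi}\le e^{\lambda^2/8}$. Applying it conditionally in each round shows that

$$
W_i=\cosh(\lambda S_i^t)\,e^{-\lambda^2c_i^t/8}
$$

has expectation at most $1$ for every register $i$. We have $W_i=1$ when $c_i^t=0$, and at most $P(t-1)$ counters are positive. Therefore

$$
\mathbb E\sum_{i:\,c_i^t>0}W_i\le P(t-1)+\sum_i\mathbb E(W_i-1)\le P(t-1).
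$$

If $X_t>\lambda/8$, a register $i$ attaining $X_t$ has $c_i^t\ge\kappa$, and so $e^{\lambda\kappa(X_t-\lambda/8)}\le2W_i$. Otherwise this exponential is at most $1$. Hence

$$
\mathbb E\,e^{\lambda\kappa(X_t-\lambda/8)}\le1+2P(t-1)\le t^{2P}.
$$

Jensen's inequality now gives

$$
\mathbb EX_t\le\frac\lambda8+\frac{2P\log t}{\lambda\kappa}=\sqrt P\,t^{-a}\le Pt^{-a}.\qquad∎
$$

## APPENDIX C: THE PUBLISHED CONSTANTS

*Proof of Corollary 1.* Since $N\ge1$ and $\gamma\le1$, the third term of (1) is at least $(2\Gamma/\gamma+5\cdot2^{\theta/2}\Gamma N\mathcal L)T^\gamma$. By (6), this is at least the second term of (4).

To compare the first terms, put $u=T^{1/(3\theta+D)}$, $v=h/2\le u$ and $K=K(T)$. Since $u^DK=T^\gamma\log T$, it suffices to show that

$$
v^D(K+1)\le u^DK+u^2 .
$$

If $D\le2$ or $u\le2$, this follows from $v^D\le u^2$. Otherwise $v\le3u/4$ and $D\ge3$, so $v^D\le u^D/2$. In that case also $K\ge\log T>1$, and thus $v^D(K+1)\le u^DK$. ∎

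*Failure of (1) without a normalization condition.* Take $M=2$, $N=\mathbf B=\mathbf Z=1$, $\theta=1$ and $T=h^{3+D}$, with association in every round. Let $y$ be the center of the cell containing $0$. The two devices share a context, drawn uniformly from $\{0,y\}$ and independently in each round. Their benefits are noiseless, with

$$
\Psi_1(x)=C\min\{1,\|x\|_2/\|y\|_2\},\qquad\Psi_2(x)=C-\Psi_1(x).
$$

These functions have Euclidean Hölder constant $\mathcal L=2Ch/\sqrt D$.

FSyL-EA uses the current context only through its cell. It therefore earns at most $C/2$ per round in expectation, while the optimum is $C$. Thus $\mathcal R(T)\ge CT/2$.

On the other hand, $\Gamma=2C$, $T^\gamma=T/h$ and $2/\gamma\le3$. As $h\to\infty$ with $C$ and $D$ fixed, the right side of (1) is at most

$$
\frac{24\sqrt2\,C^2}{\sqrt D}\,T+o(T).
$$

If $\sqrt D\ge68C$, this is smaller than $CT/2$ for all large $h$. ∎
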